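# Sharp size exponents for finite approximations of a class of smooth semi-infinite second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite second-order cone program (SISOCP) imposes second-order cone (SOC) constraints at every point of an index set. When this set is an $l$-dimensional cube and the data are smooth, a grid of $O(\varepsilon^{-l/2})$ points enforces all the constraints within tolerance $\varepsilon$ on a bounded region. We ask how much can be saved by allowing auxiliary variables.

We consider $C^\infty$ data on a bounded region. Each cone is assumed either to have dimension at most three or, at feasible points, to have a first component that varies over the index set by a bounded factor, as in Chebyshev approximation. For this class the worst-case exponent of $1/\varepsilon$ is exactly $\beta_l=\max\{l/4,\ l/2-1\}$. Every such SISOCP has a linear approximation with $\varepsilon^{-\beta_l-o(1)}$ inequalities, while an explicit one needs $\varepsilon^{-\beta_l+o(1)}$ cones even if SOCs of unlimited dimension are allowed. For smooth linear semi-infinite constraints on a bounded region, the exact worst-case exponent is $\beta_{l-1}$.

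## 1 Introduction

We study the semi-infinite second-order cone program

$$\begin{array}{ll}\text{Minimize}&f(x)\\ \text{subject to}&z(x,t):=A(t)^\top x-b(t)\in\mathcal K\quad(\forall t\in T),\end{array}\tag{1.1}$$

where $T=[-1,1]^l$ with $l\ge1$, the function $f:\mathbb R^n\to\mathbb R$ is convex, and $A$ and $b$ are of class $C^\infty$. The cone $\mathcal K$ is a finite product of SOCs $\mathcal K^{m_j}=\{(z_1,\tilde z)\in\mathbb R\times\mathbb R^{m_j-1}\mid z_1\ge\|\tilde z\|\}$. We write $z^j=(z_1^j,\tilde z^j)$ for the $j$th block of $z$, and $e$ for the vector whose blocks are all $(1,0,\dots,0)$.

Our starting point is the work of Okuno, Hayashi and Fukushima [17], which gives KKT conditions and an exchange method for (1.1). Its motivating application is Chebyshev approximation of vector-valued functions. There the constraint is

$$\|p(t)\|\le r\quad(\forall t\in T),\tag{1.2}$$

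with $r$ and the error function $p$ affine in the variables.

The standard way to make (1.1) finite is discretization [13]. To compare it with other formulations, fix a polytope $X$ containing a feasible point and put

$$S_\varepsilon:=\{x\in X\mid z(x,t)+\varepsilon e\in\mathcal K\ (\forall t\in T)\}.$$

This is the notion of approximate feasibility used in [17]. An *$\varepsilon$-approximation of size $N$* is a set

$$Z=\{x\mid Gx+Hu-h\in\mathcal K'\times\{0\}\text{ for some }u\},\qquad S_0\subseteq Z\subseteq S_\varepsilon,\tag{1.3}$$

where $\mathcal K'$ is a product of $N$ SOCs of arbitrary dimensions. Equations and auxiliary variables are not counted. Let $N_{\rm SOC}(\varepsilon)$ be the least size, and let $N_{\rm LP}(\varepsilon)\ge N_{\rm SOC}(\varepsilon)$ be the least size with $\mathcal K'=\mathbb R_+^N$.

Such a set serves all objective functions at once. Indeed, suppose that the generalized Slater constraint qualification (GSCQ) holds, so that $z(x_0,t)-\kappa e\in\mathcal K$ on $T$ for some $x_0\in X$ and $\kappa>0$. Then

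$$x\in S_\varepsilon\ \Longrightarrow\ (\kappa x+\varepsilon x_0)/(\kappa+\varepsilon)\in S_0,\tag{1.4}$$

and the minima of $f$ over $Z$ and $S_0$ differ by $O(\varepsilon)$.

Multilinear interpolation on a grid shows that $N_{\rm SOC}(\varepsilon)=O(\varepsilon^{-l/2})$. There are reasons to hope for far less. Ben-Tal and Nemirovski [3] approximated a fixed SOC with $O(\log(1/\varepsilon))$ linear inequalities. Bogomolov et al. [4] found formulations of polylogarithmic size for cyclic polytopes on equally spaced points in fixed dimension, which arise when polynomial inequalities on an interval are discretized.

In the negative direction, Fawzi [7] and Averkov [1] excluded exact SOC representations of semidefinite cones of order at least three and of various cones of nonnegative polynomials. Fawzi [8] and Song and Parrilo [21] bounded approximations of the semidefinite cone from below as its order grows. These results do not determine the dependence on $\varepsilon$ for a fixed problem.

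Hayashi and Wu [12] studied a narrower class than (1.1), with finitely many SOC constraints and infinitely many linear ones. It is observed in [17] that (1.2) does not have this form. That leaves open whether auxiliary variables could bring it into this form.

The present paper has three aims. Put

$$\beta_l:=\max\Big\{\frac l4,\ \frac l2-1\Big\}\qquad(l\ge0).$$

First, we prove that $N_{\rm LP}(\varepsilon)=O(\varepsilon^{-\beta_l-\eta})$ for every $\eta>0$, provided that each block either has $m_j\le3$ or has a first component that varies over $T$ by a uniformly bounded factor for $x\in S_0$. For the class of Hayashi and Wu we obtain the exponent $\beta_{l-1}$ (Theorem 4.3). Second, we show that both exponents are optimal in the worst case, even for $N_{\rm SOC}$ (Theorem 5.5). The exponents compare as follows.

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| discretization | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |
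| optimal, for the SISOCPs above | 1/4 | 1/2 | 3/4 | 1 | 3/2 | 2 |
| optimal, for linear constraints | 0 | 1/4 | 1/2 | 3/4 | 1 | 3/2 |

Third, we deduce that (1.2) is in general not a projection of a smooth, bounded, strictly feasible system of Hayashi–Wu type on the same index cube. We also find the exact worst-case exponent for smooth semidefinite constraints on a bounded region.

Several ideas are borrowed.

- The link between formulations and factorizations is due to Yannakakis [23] and Gouveia, Parrilo and Thomas [10]. Proposition 2.4 uses a device of Rothvoß [19].
- Sharing factors among separated blocks goes back to Shitov [20] and Kwan, Sauermann and Zhao [15].
- The quadratic test in Section 3 was suggested by Behrend's construction [2] and by the point–line configurations of [14, 16, 18], especially that of Pohoata [18].
- Section 4 adapts the decomposition of Fefferman and Phong [9].
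- The Fourier estimate in Section 5 is of the high–low type [6, 11].

Section 2 relates approximations to factorizations. Section 3 treats a model problem, from which Section 4 derives the upper bounds. Section 5 proves the lower bounds, Section 6 gives the consequences, and Section 7 states what remains open.

We write $\{x\}$ for the fractional part of a real number, $|E|$ for Lebesgue measure, and $1_E$ for an indicator function. Congruences between real numbers are modulo 1. The letters $c,C$ denote positive constants that may change from line to line and never depend on the tolerances $\varepsilon,\theta$.

## 2 Nonnegative factorization of kernels

This section introduces the quantity that is estimated in Sections 3 and 4, and connects factorizations with the sets (1.3).

### 2.1 The order of a kernel

A *kernel* is a bounded function $\Gamma:P\times Y\to\mathbb R$. Let $\operatorname{rk}(\Gamma,\theta)$ be the least $r$ for which there are nonnegative functions $\varphi_i$ on $P$ and $\psi_i$ on $Y$ with

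$$\Big|\Gamma(p,y)-\sum_{i=1}^r\varphi_i(p)\psi_i(y)\Big|\le\theta\quad\text{on }P\times Y.$$

**Definition 2.1.** A nonnegative kernel $\Gamma$ has *order* $\beta\ge0$ if for every $\eta>0$ there is $C$ such that

$$\operatorname{rk}(\Gamma+\varepsilon,\theta)\le C\varepsilon^{-\beta}\theta^{-\eta}\qquad(0<\theta\le\varepsilon\le1).$$

Since $\theta\le\varepsilon$, powers of $\log(2/\varepsilon)$ can be absorbed in $\theta^{-\eta}$. For the same reason, a kernel of every order $\beta'>\beta$ has order $\beta$.

A *smooth family* is a set of $C^\infty$ functions on $\mathbb R^q$ whose derivatives of each order, including order zero, are uniformly bounded. A family with this property on a box extends to a smooth family [22, Chapter VI], and we use this without comment. A kernel is *piecewise smooth* if $Y\subseteq\mathbb R^q$ is bounded and has a finite partition such that, on each part, the functions $\Gamma(p,\cdot)$ are restrictions of a smooth family. The parts may be arbitrary sets.

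**Lemma 2.2.** *Let $\Gamma$ be piecewise smooth with values in $\{0\}\cup[c_0,\infty)$, where $c_0>0$. Then $\operatorname{rk}(\Gamma,\theta)\le C\theta^{-\eta}$ for every $\eta>0$ and $0<\theta\le1$. The constant depends only on $\eta,c_0,q$, the diameter of $Y$, the number of parts and the derivative bounds.*

*Proof.* Fix a degree $d$ and cut each part by a grid of cubes of small side $\rho$. Choose a point $y_0$ in each resulting piece. By the Lipschitz bound, for each $p$ either $\Gamma(p,\cdot)$ vanishes on the piece or $\Gamma(p,y_0)\ge c_0$. In the second case Taylor's formula gives

$$\Gamma(p,y)=\Gamma(p,y_0)+\sum_{1\le|\alpha|\le d}c_\alpha(p)m_\alpha(y)+O(\rho^{d+1}),$$

where $m_\alpha=((y-y_0)/\rho)^\alpha\in[-1,1]$ and $\sum|c_\alpha|=O(\rho)\le c_0$. With $c_\alpha^\pm=\max(\pm c_\alpha,0)$, the polynomial equals

$$\Big(\Gamma(p,y_0)-\sum|c_\alpha|\Big)+\sum c_\alpha^+(1+m_\alpha)+\sum c_\alpha^-(1-m_\alpha).$$

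This is a nonnegative factorization. Altogether we use $O(\rho^{-q})$ terms. Take $\rho=c\,\theta^{1/(d+1)}$ with $d$ large. □

**Lemma 2.3.** *Order $\beta$ is preserved by separate substitutions in $p$ and $y$, by finite sums, by multiplication by bounded nonnegative functions of $p$ or of $y$, and by multiplication by a piecewise smooth kernel $V\ge c>0$. A kernel has order $\beta$ if it has order $\beta$ on each of finitely many product sets covering $P\times Y$.*

*Proof.* Substitutions, sums and constant multiples are immediate. For any of the other multipliers $V$ we may assume $V\le1/2$ and write

$$V\Gamma+\varepsilon=V(\Gamma+\varepsilon)+\varepsilon(1-V).$$

Both $V$ and $1-V$ are single products or are covered by Lemma 2.2, and factorizations can be multiplied. For the last assertion, refine the cover to a partition into product sets. □

### 2.2 Factorizations and approximations

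The *slack kernel* of (1.1) is

$$\Sigma(x,y):=z_1^j(x,t)+w^\top\tilde z^j(x,t),\qquad x\in S_0,\quad y=(j,t,w),$$

where $t\in T$ and $\|w\|=1$. The second term is absent if $m_j=1$. The formula is affine in $x$, and a point $x\in X$ lies in $S_\varepsilon$ exactly when $\Sigma(x,\cdot)\ge-\varepsilon$.

**Proposition 2.4.** *If $\Sigma$ has order $\beta$, then $N_{\rm LP}(\varepsilon)=O(\varepsilon^{-\beta-\eta})$ for every $\eta>0$.*

*Proof.* Let $\eta<1$ and $\theta=\varepsilon^{\beta+2}$. Factorize $\Sigma+\varepsilon/2$ within $\theta$ using $r=O(\varepsilon^{-\beta-\eta})$ terms. After zero terms are deleted, the $\psi_i$ are bounded. The affine functions

$$L_y(x,u):=\Sigma(x,y)+\varepsilon/2-\sum_iu_i\psi_i(y)$$

thus form a bounded set spanning a space of dimension $D\le n+r+1$. Choose among them a basis $L_{y_1},\dots,L_{y_D}$ whose determinant has at least half the supremal absolute value. By Cramer's rule, each $L_y$ is a combination of this basis with coefficients in $[-2,2]$. Put

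$$Z:=\{x\in X\mid\text{some }u\ge0\text{ satisfies }|L_{y_i}(x,u)|\le\theta\ (i=1,\dots,D)\}.$$

The choice $u_i=\varphi_i(x)$ shows that $S_0\subseteq Z$. If $x\in Z$, then $\Sigma(x,y)\ge-\varepsilon/2-2D\theta\ge-\varepsilon$ for small $\varepsilon$. □

**Proposition 2.5** (cf. [10])**.** *Let $Z$ be as in (1.3). There are maps $\varphi,\psi$ with values in $\mathcal K'\times\mathbb R_+$ such that $\ell(x)=\varphi(x)^\top\psi(\ell)$ for every $x\in Z$ and every affine function $\ell$ nonnegative on $Z$.*

*Proof.* Let $\mathcal F$ be the smallest face of $\mathcal K'\times\{0\}$ containing all feasible vectors $Gx+Hu-h$. One of these vectors lies in the relative interior of $\mathcal F$. Conic duality therefore gives

$$\ell(x)=g^\top(Gx+Hu-h)+g_0$$

with $g_0\ge0$ and $g$ in the dual cone of $\mathcal F$. The face $\mathcal F$ is a product of SOCs, rays and zero cones, so the orthogonal projection $g'$ of $g$ onto its span belongs to $\mathcal F$. Choose a feasible $u$ for each $x$, and take $\varphi(x)=(Gx+Hu-h,1)$ and $\psi(\ell)=(g',g_0)$, omitting the zero block. □

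## 3 The squared distance to a graph

In this section $l\ge0$, and we factorize the kernel $(v-\phi(t))^2$. Magnifying $t$ by $B$ and $v$ by $B^2$ near a tangent plane reproduces this kernel with a factor $B^{-4}$. The point is to make many tangent planes share one copy of the magnified problem.

Fix an integer $L\ge3$. Let $Q$ be an integer that is sufficiently large in terms of $L$ and $l$, and put

$$B:=Q^{L+2},\qquad D:=lL,\qquad\nu:=L\min\{l,4\},\qquad\delta:=B^{-L-1}.$$

In Subsections 3.1 and 3.2 the implied constants depend only on $L$ and $l$.

### 3.1 A digit system

Let $U$ be the set of numbers

$$u=\sum_{i=1}^Lu_iB^{-i}+\tau,\qquad u_i\in\{0,\dots,Q^i-1\},\quad|\tau|\le B^{-L}.$$

Fix one such representation for each $u\in U$, and put $d_i(u):=\lfloor u_i/Q^{i-1}\rfloor$. For $d\in\{0,\dots,Q-1\}^L$ and an integer $h$ with $|h|\le2Q^2$, put

$$o(d,h):=\sum_{i=1}^Ld_iQ^{i-1}B^{-i}+hQ^{-2}B^{-L}.$$

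These numbers, and all elements of $U$, are $O(Q/B)$.

**Lemma 3.1.** (i) *If $u\in U$ and $|u^*-u|\le B^{-L}$, there is an integer $h=h(u,u^*)$ with $|h|\le2Q^2$ and $B\big(u^*-o(d(u),h)\big)\in U$.*

(ii) *For $u,a\in U$,*

$$B^Lua\equiv\frac1Q\sum_{i=1}^L\frac{u_i}{Q^i}\cdot\frac{a_{L+1-i}}{Q^{L+1-i}}+O(Q^{-4}).$$

*Proof.* (i) Write $u^*=\sum u_iB^{-i}+\tau^*$ with $|\tau^*|\le2B^{-L}$, and take $h=\lfloor Q^2B^L\tau^*\rfloor$. Then

$$B\big(u^*-o(d(u),h)\big)=\sum_{i=1}^{L-1}(u_{i+1}\bmod Q^i)B^{-i}+\tau',\qquad0\le\tau'<Q^LB^{-L}.$$

This number belongs to $U$.

(ii) The term $u_ia_jB^{L-i-j}$ is an integer if $i+j\le L$ and is at most $1/B$ if $i+j\ge L+2$. The terms with $i+j=L+1$ give the displayed sum. The terms involving the remainders contribute $O(Q/B)=O(Q^{-4})$. □

### 3.2 Sharing the magnified problems

Let $\kappa_2=B^{-L-2}$, and let $\kappa_3,\kappa_4,\dots$ be arbitrary positive numbers. Let $P$ consist of all $\phi\in C^\infty([-1,1]^l)$ with

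$$\phi(0)\in[0,1),\qquad\nabla\phi(0)\in U^l,\qquad|\partial^\alpha\phi|\le\kappa_{|\alpha|}\quad(|\alpha|\ge2).$$

Let $Y:=U^l\times[0,1)$. For $y=(t,v)$, let $s=s(\phi,y)$ be the distance from $v-\phi(t)$ to $\mathbb Z$.

**Lemma 3.2.** *There are $N=O(Q^{2D-\nu+4l+3})$ product sets $P_\chi\times Y_\chi\subseteq P\times Y$, with maps $P_\chi\ni\phi\mapsto\phi_\chi\in P$ and $Y_\chi\ni y\mapsto y_\chi=(t_\chi,v_\chi)\in Y$, such that:*

(a) *each map $y\mapsto y_\chi$ is affine on each part of a finite partition;*

(b) *every pair $(\phi,y)$ lies in at most $B^4/20$ of the product sets;*

(c) *a pair with $s\le3\delta$ lies in exactly one of them, and there $v_\chi-\phi_\chi(t_\chi)\equiv B^2(v-\phi(t))$.*

*Proof.* Let $\xi\in[0,1)^D$ list the numbers $u_i/Q^i$ for the $l$ coordinates of $t$. Let $\zeta$ be the same list for $\nabla\phi(0)$, with each group of $L$ entries reversed. Put $d=\lfloor Q\xi\rfloor$ and $d'=\lfloor Q\zeta\rfloor$, which lie in $\mathcal D:=\{0,\dots,Q-1\}^D$. We apply $o$ and $h$ group by group, and write $o'$ for $o$ preceded by the reversal. The *signature* of a vector in $\mathcal D$ consists of the residues of all its entries modulo $D+4$, together with its last $D-\nu$ entries.

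For $g\in\mathbb Z^D$ define

$$\pi_g(y):=B^Lv-\frac{\|\xi\|^2}{2Q}+\frac{g^\top\xi}{Q^2},\qquad\pi_g'(\phi):=B^L\phi(0)+\frac{\|Q\zeta+g\|^2}{2Q^3},$$

and put $W:=Q\xi-Q\zeta-g$. Lemma 3.1(ii) and the choice of $\kappa_2$ give

$$B^L(v-\phi(t))\equiv\pi_g(y)-\pi_g'(\phi)+\frac{\|W\|^2}{2Q^3}+O(Q^{-4}).\tag{3.1}$$

An index $\chi=(g,\omega,h,h',\rho)$ consists of $g\in\{1-Q,\dots,Q-1\}^D$, a signature $\omega$, integer vectors $h,h'\in[-2Q^2,2Q^2]^l$, and $\rho\in\{0,\dots,Q^3-1\}$. The number of indices is as stated.

We put $y$ in $Y_\chi$ when

- $d-g\in\mathcal D$, and $d$ has signature $\omega$;
- $h=h(t,t)$;
- $\rho=\lfloor Q^3\{\pi_g(y)\}\rfloor$.

With $\bar t=o(d,h)$ and $\bar a=o'(d-g,h')$, we then set

$$y_\chi:=\big(B(t-\bar t),\ \{B^2(v-\bar a^\top(t-\bar t))\}\big).$$

This point lies in $Y$ by Lemma 3.1(i), and (a) holds.

We put $\phi$ in $P_\chi$ when

- $d'+g\in\mathcal D$, and $d'+g$ has signature $\omega$;
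- $h'=h(\nabla\phi(0),\nabla\phi(\bar t'))$, where $\bar t'=o(d'+g,h)$;
- $\pi_g'(\phi)-\rho Q^{-3}$ is within $(D/2+2)Q^{-3}$ of an integer.

Lemma 3.1(i) applies in the second condition because $l\kappa_2\le B^{-L}$. With $\bar a'=o'(d',h')$, we set

$$\phi_\chi(t'):=B^2\phi(\bar t'+t'/B)-B\bar a'^\top t'-\lfloor B^2\phi(\bar t')\rfloor.$$

Its gradient at $0$ lies in $U^l$, and the bounds on its higher derivatives do not increase. Hence $\phi_\chi\in P$.

An index common to $\phi$ and $y$ is determined by $g$, and the signature conditions fix the last $D-\nu$ entries of $g$. So there are at most $(2Q)^\nu$ common indices. Since $\nu\le4L$ and $B^4=Q^{4L+8}$, this proves (b).

Now let $s\le3\delta$. By (3.1), the numbers $\pi'_g(\phi)-\pi_g(y)$ and $\|W\|^2/(2Q^3)$ agree modulo 1 up to an error of at most $Q^{-3}$. For $g=d-d'$ we have $\|W\|^2\le D$, so this $g$ gives a common index.

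Conversely, for any common index, $\|W\|^2/(2Q^3)$ is within $(D/2+4)Q^{-3}$ of an integer. The entries of $W$ have absolute value less than $Q$, so this number is at most $D/(2Q)<1/2$. Therefore $\|W\|^2\le D+8$. If $g\ne d-d'$, some entry of $d-d'-g$ is a nonzero multiple of $D+4$, and then $\|W\|>D+3$. This is a contradiction.

Thus $g=d-d'$, whence $\bar t=\bar t'$ and $\bar a=\bar a'$. The congruence in (c) follows by substitution. □

### 3.3 The recursion

**Theorem 3.3.** *Let $\phi$ range over a smooth family on $\mathbb R^l$, $l\ge0$, and let $(t,v)$ range over a bounded set. Then the kernel $(v-\phi(t))^2$ has order $\beta_l$.*

*Proof.* We first work on the set $P\times Y$ of Subsection 3.2. Partition $Y$ into finitely many cells on which $v-\phi(t)$ oscillates by at most $\delta/2$ for every $\phi\in P$, and choose a point $y_0$ in each. On a cell, put $K(\phi,\cdot)=s^2$ if $s(\phi,y_0)\le5\delta/2$, and $K(\phi,\cdot)=\delta^2$ otherwise. Then $K$ is piecewise smooth, and at each pair

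$$\text{either }K=s^2\text{ and }s\le3\delta,\qquad\text{or }K=\delta^2\text{ and }s\ge2\delta.\tag{3.2}$$

Let $\varepsilon_0:=\delta^2B^{-4}$. For $\varepsilon\le\varepsilon_0$ define

$$R:=K+\varepsilon-\sum_\chi1_{P_\chi}(\phi)1_{Y_\chi}(y)\,B^{-4}\big(K(\phi_\chi,y_\chi)+B^4\varepsilon\big).$$

By Lemma 3.2(a), $R$ is piecewise smooth, uniformly in $\varepsilon$. We claim that its values lie in $\{0\}\cup[\varepsilon_0,\infty)$.

If $s>3\delta$, then $K=\delta^2$ and each summand is at most $10\varepsilon_0$. Hence $R\ge\delta^2/2$ by (b).

If $s\le3\delta$, then (c) gives $R=K-B^{-4}K(\phi_\chi,y_\chi)$ for a single $\chi$. When $s>4\delta B^{-2}$, this is at least $16\varepsilon_0-9\varepsilon_0$. When $s\le4\delta B^{-2}$, we have $K=s^2$ and $s(\phi_\chi,y_\chi)=B^2s$, so (3.2) gives $R=0$ or $R\ge3\varepsilon_0$. This proves the claim.

Factorize $R$ within $\theta/2$ by Lemma 2.2, and each copy of $K+B^4\varepsilon$ within $\theta$. By (b) the total error is at most $\theta$, so

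$$\operatorname{rk}(K+\varepsilon,\theta)\le C\theta^{-\eta}+N\operatorname{rk}(K+B^4\varepsilon,\theta).$$

Lemma 2.2 also covers $\varepsilon_0<\varepsilon\le1$. Iteration gives $\operatorname{rk}(K+\varepsilon,\theta)\le C\varepsilon^{-\beta'}\theta^{-\eta}$ with $\beta'=\log N/\log B^4$. As $Q\to\infty$,

$$\beta'\le\frac{(2l-\min\{l,4\})L+4l+3}{4L+8}+o(1),$$

and the fraction tends to $\beta_l$ as $L\to\infty$.

Finally, consider the given family. We may assume $t\in[-1,1]^l$. Put

$$\hat\phi(t')=\tfrac12+\lambda\phi(B^Lt'),\qquad\hat y=(B^{-L}t,\ \tfrac12+\lambda v).$$

Note that $[-B^{-L},B^{-L}]\subseteq U$. For a small fixed $\lambda>0$ and suitable $\kappa_3,\kappa_4,\dots$, we therefore have $\hat\phi\in P$, $\hat y\in Y$ and $s<2\delta$. Hence $K(\hat\phi,\hat y)=\lambda^2(v-\phi(t))^2$, and the given kernel has every order greater than $\beta_l$. □

## 4 Upper bounds for SISOCP

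We now pass from squares to arbitrary nonnegative smooth functions of $l+1$ variables, and then to the slack kernel.

### 4.1 Nonnegative smooth functions

Let $\mathcal F$ be a smooth family on $\mathbb R^{l+1}$ whose members are nonnegative on an open set $O$, and let $Y\subset O$ be compact. We consider the kernel $\sigma(y)$ on $\mathcal F\times Y$. For $k\ge1$ and $\sigma\in\mathcal F$, put

$$\varrho(y):=\max_{|\alpha|<k}|\partial^\alpha\sigma(y)|^{1/(k-|\alpha|)}.$$

Taylor's formula gives

$$|\partial^\alpha\sigma(y')|\le C_\alpha\big(\varrho(y)+\|y-y'\|\big)^{\max\{k-|\alpha|,0\}}.\tag{4.1}$$

**Lemma 4.1.** *Suppose that $l=0$, or that all kernels of the above kind in $l$ variables have order $\beta_{l-1}$. If $\max_{|\alpha|\le k}|\partial^\alpha\sigma(y)|\ge c>0$ on $\mathcal F\times Y$ for some $k$, then the kernel $\sigma(y)$ has order $\beta_l$.*

*Proof.* We use induction on $k$. The case $k=0$ follows from Lemma 2.2.

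Replace $\mathcal F$ by its closure under locally uniform convergence of all derivatives. The hypotheses persist, and the closure is compact by the Arzelà–Ascoli theorem. By Lemma 2.3 it suffices to treat a product neighborhood of each pair $(\sigma_0,y_0)$. If $\sigma_0$ has a nonzero derivative of order less than $k$ at $y_0$, the induction hypothesis applies.

Otherwise $\sigma_0$ vanishes at $y_0$ to order exactly $k$, and nonnegativity forces $k$ to be even. Choose affine coordinates $y=(t,w)\in\mathbb R^l\times\mathbb R$ with $y_0=0$ and $\partial_w^k\sigma_0(0)>0$. We can then choose a box $T'\times I\subset O$ centered at $0$ such that, for all $\sigma$ near $\sigma_0$,

- $\partial_w^k\sigma\ge c$ on $T'\times I$;
- for $t\in T'$, the function $\partial_w^{k-1}\sigma(t,\cdot)$ has a zero $\phi(t)$ in the middle half of $I$.

By the implicit function theorem, the functions $\phi$ form a smooth family.

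If $k=2$, Taylor's formula with integral remainder gives

$$\sigma(t,w)=\sigma(t,\phi(t))+V(t,w)(w-\phi(t))^2,$$

where the functions $V\ge c/2$ form a smooth family. On a smaller box the first term has order $\beta_{l-1}$, or is independent of $y$ if $l=0$. The second has order $\beta_l$ by Theorem 3.3 and Lemma 2.3.

Let $k\ge4$ from now on.

*Step 1: subdivision in $t$.* Take a cube centered at $t=0$ with side $r_0\le1$, to be fixed in Step 2. Restrict $\sigma$ to a neighborhood of $\sigma_0$ on which $\varrho(0)<r_0$. For each $\sigma$, subdivide the cube into half-open dyadic cubes. Stop at a cube $J$ of side $r$ as soon as

$$r^k\le\varepsilon\qquad\text{or}\qquad\varrho\ge r\ \text{ on }J\times I.\tag{4.2}$$

For $l=0$ there is formally one cube of each side. Every stopping cube has $r^k\ge c\varepsilon$.

Fix $J$, with center $t_J$, and let $\mathcal F_J$ consist of those $\sigma$ that stop at $J$. The sets $\mathcal F_J\times(J\times I)$ partition our neighborhood. For $\sigma\in\mathcal F_J$, put $w_0=\phi(t_J)$.

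Some point over the parent of $J$, or over $J$ itself if it is the initial cube, has $\varrho<2r$. Since $\varrho(t,w)\ge c|w-\phi(t)|$, that point is within $Cr$ of $(t_J,w_0)$. Let $2J$ be the concentric cube of side $2r$. By (4.1), on $2J\times I$,

$$|\partial^\alpha\sigma(t,w)|\le C_\alpha(r+|w-w_0|)^{\max\{k-|\alpha|,0\}}.\tag{4.3}$$

Expanding in $w$ at $w_0$ and using $\partial_w^k\sigma\ge c$, we also obtain

$$\sigma(t,w)\ge c|w-w_0|^k\qquad\text{when }|w-w_0|\ge Cr.\tag{4.4}$$

The constants in (4.3) and (4.4) do not depend on $r_0$.

*Step 2: sharing in $w$.* Choose a large integer $M$ and then an integer $H$ much larger than $M$. Fix $r_0$ so small that all the cubes $2J$ lie in $T'$ and $(M+2)r_0\le|I|/4$.

For $\lambda\in\{r,Hr,H^2r,\dots\}$ with $\lambda\le r_0$, let $w_\lambda$ be a point of $\lambda\mathbb Z$ nearest to $w_0$, and put $\Omega_\lambda=w_\lambda+[-M\lambda,M\lambda)$. Define a kernel with period $H\lambda$ in $w$ by

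$$K_\lambda(\sigma;t,w):=\begin{cases}\sigma(t,w^*)&\text{if there is }w^*\in(w+H\lambda\mathbb Z)\cap\Omega_\lambda,\\ \lambda^k&\text{otherwise.}\end{cases}$$

By (4.3), $K_\lambda\le C(M\lambda)^k\le(H^k-1)\lambda^k$. We claim that on $J\times I$,

$$\sigma-K_\lambda\in\{0\}\cup[\lambda^k,\infty).\tag{4.5}$$

The difference vanishes if $w\in\Omega_\lambda$. If no $w^*$ exists, then $|w-w_0|\ge(M-1)\lambda$, and (4.4) gives $\sigma\ge2\lambda^k$. If $w^*\ne w$, then $|w-w_0|\ge(H-M-1)\lambda$, and (4.4) gives $\sigma\ge K_\lambda+\lambda^k$. This proves (4.5).

The kernel $K_{H\lambda}$ equals either $H^k\lambda^k$ or a value of $\sigma$ at a point of $w+H\lambda\mathbb Z$. Hence $K_{H\lambda}-K_\lambda$ also takes values in $\{0\}\cup[\lambda^k,\infty)$.

Regard $\lambda^{-k}(K_{H\lambda}-K_\lambda)$ as a function of $(t-t_J)/r$ and of $w/\lambda\bmod H^2$, and split the range of the latter into unit intervals. By (4.3) and $r\le\lambda$, this kernel is piecewise smooth with uniform bounds. Lemma 2.2 therefore applies to it. The lemma also applies to $\sigma-K_\lambda$ for the largest $\lambda$, which exceeds $r_0/H$.

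The kernel $\sigma-K_r$ is the sum of these $O(\log(2/\varepsilon))$ differences. Thus $\operatorname{rk}(\sigma-K_r,\theta/2)\le C\theta^{-\eta}$.

*Step 3: the finest scale.* Split $\mathcal F_J$ into $H$ classes according to $w_r/r\bmod H$. Within one class, both the existence of $w^*$ and the number $w'=(w^*-w_r)/r$ depend only on $w$. Where $w^*$ does not exist, $K_r$ is constant. Elsewhere, with $t'=(t-t_J)/r$,

$$K_r+\varepsilon=r^k\big(g(t',w')+\varepsilon r^{-k}\big),\qquad g(t',w'):=r^{-k}\sigma(t_J+rt',w_r+rw').$$

By (4.3), the functions $g$ arising from all $\varepsilon,J,\sigma$ form one smooth family. They are nonnegative on $[-1,1]^l\times[-M-1,M+1]$.

If $r^k\le\varepsilon$, Lemma 2.2 applies to $g+\varepsilon r^{-k}$. Otherwise (4.2) gives $\max_{|\alpha|<k}|\partial^\alpha g|\ge1$ on $[-\frac12,\frac12]^l\times[-M,M]$, and the induction hypothesis applies. In both cases, on $\mathcal F_J\times(J\times I)$,

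$$\operatorname{rk}(\sigma+\varepsilon,\theta)\le C(r^k/\varepsilon)^{\beta_l}\theta^{-\eta}.$$

There are $O(r^{-l})$ cubes of side $r$ and $O(\log(2/\varepsilon))$ possible sides. Since $k\beta_l\ge l$, summation over $J$ completes the proof. □

**Theorem 4.2.** *Let $l\ge0$. For every smooth family on $\mathbb R^{l+1}$ that is nonnegative on a fixed neighborhood of a compact set $Y$, the kernel $\sigma(y)$, $y\in Y$, has order $\beta_l$.*

*Proof.* We use induction on $l$, so Lemma 4.1 is available. By Lemma 2.3 we may assume that $Y$ is a small cube whose double lies in $O$.

Fix $k\ge1$ and subdivide $Y$ dyadically in all $l+1$ variables. Stop at a cube $J$ of side $r$ and center $y_J$ when $r^k\le\varepsilon$ or $\varrho\ge r$ on $J$. Such a cube has $\varrho(y_J)\le Cr$, by (4.1) applied in its parent, or trivially if $J=Y$. Hence the functions $r^{-k}\sigma(y_J+ry')$ form a smooth family, nonnegative on $[-1,1]^{l+1}$.

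As in Step 3, we apply Lemma 2.2 in the first case and Lemma 4.1 in the second. Summing over dyadic $r\le1$ with $r^k\ge c\varepsilon$ gives

$$\operatorname{rk}(\sigma+\varepsilon,\theta)\le C\theta^{-\eta}\sum_rr^{-l-1}(r^k/\varepsilon)^{\beta_l}\le C\varepsilon^{-\beta_l-(l+1)/k}\theta^{-\eta}.$$

Since $k$ is arbitrary, the kernel has order $\beta_l$. □

### 4.2 Linear approximations of SISOCP

**Assumption A.** For each block $j$, either i) $m_j\le3$, or ii) there is $c>0$ such that $z_1^j(x,t)\ge c\,z_1^j(x,t')$ for all $x\in S_0$ and $t,t'\in T$.

Condition ii) holds for (1.2) in any dimension. By compactness, it also holds whenever $z^j$ has no zero on $S_0\times T$.

**Theorem 4.3.** *Let $\eta>0$.*

(a) *Under Assumption A, $N_{\rm LP}(\varepsilon)=O(\varepsilon^{-\beta_l-\eta})$.*

(b) *If every block has $m_j\le2$ or is independent of $t$, then $N_{\rm LP}(\varepsilon)=O(\varepsilon^{-\beta_{l-1}-\eta})$.*

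*Proof.* By Proposition 2.4 and Lemma 2.3, it suffices to find the order of $\Sigma$ on each block. We drop the index $j$. The substitution $t_i=\cos\tau_i$ turns the components of $z(x,\cdot)$, $x\in S_0$, into a smooth family, and $z$ then lies in the cone for all $\tau\in\mathbb R^l$.

If $m_j\le2$, the slack is $z_1$ or $z_1\pm z_2$, which has order $\beta_{l-1}$ by Theorem 4.2. If $m_j=3$, it is $z_1+z_2\cos\omega+z_3\sin\omega$. This is a nonnegative function of $l+1$ variables and has order $\beta_l$.

Suppose that ii) holds. If $\max_tz_1=0$, the slack vanishes. Otherwise we divide $z$ by $\max_tz_1$, as Lemma 2.3 permits. The normalized maps form a bounded subset of a finite-dimensional space of smooth maps, and they satisfy $z_1\ge c$. For $\|w\|=1$,

$$z_1+w^\top\tilde z=\frac{z_1^2-\|\tilde z\|^2}{2z_1}+\frac{z_1}2\sum_i\Big(w_i+\frac{\tilde z_i}{z_1}\Big)^2.$$

The first term has order $\beta_{l-1}$ by Theorem 4.2. The others have order $\beta_l$ by Theorem 3.3 and Lemma 2.3. This proves (a).

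For a block independent of $t$, the same identity and Theorem 3.3 with $l=0$ give order $0$. This proves (b). □

## 5 Lower bounds for SISOCP

This section shows that the exponents in Theorem 4.3 cannot be lowered. Let $l\ge1$ and $P=Y=[0,1)^{l+1}$. For $p=(a,a_0)\in P$ and $y=(t,v)\in Y$, we now write

$$s:=v-a^\top t-a_0.$$

### 5.1 An incidence inequality

Let $\Delta>0$ and $c_1:=72^{-l}/2$. For a nonnegative $u\in L^2(\mathbb R)$, call a point $h$ *regular* if the set

$$\{h'\in[h-4\Delta,h+4\Delta]\mid u(h')<c_1u(h)\}$$

has measure at most $\Delta$. Let $u^\flat$ equal $u$ at irregular points and $0$ at regular points.

**Lemma 5.1.** *We have $\|u^\flat\|_2^2\le C\int\min\{1,\Delta|\lambda|\}^{2l}|\hat u(\lambda)|^2d\lambda$, where $C$ depends only on $l$.*

*Proof.* Partition $\mathbb R$ into intervals $I$ of length $\Delta$, and let $I^*$ be the concentric interval of length $9\Delta$. Let $q$ be a polynomial of degree less than $l$, and put $\gamma^2=\Delta^{-1}\int_{I^*}|u-q|^2$.

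If $h\in I$ is irregular, Chebyshev's inequality shows that $|q|\le c_1u(h)+2\gamma$ on a subset of $I^*$ of measure at least $\Delta/2$. The Remez inequality [5] states that

$$\sup_{I^*}|q|\le(4|I^*|/|G|)^{\deg q}\sup_G|q|$$

for every $G\subseteq I^*$ of positive measure. It gives $|q(h)|\le u(h)/2+C\gamma$, and hence $u(h)\le2|u(h)-q(h)|+C\gamma$. Therefore

$$\int_I(u^\flat)^2\le C\int_{I^*}|u-q|^2.$$

Write $u=u_0+u_1$, where $u_0$ contains the frequencies $|\lambda|\le1/\Delta$. On each $I^*$, take for $q$ the Taylor polynomial of $u_0$ of degree $l-1$ at the center. Summation gives $\|u^\flat\|_2^2\le C(\Delta^{2l}\|u_0^{(l)}\|_2^2+\|u_1\|_2^2)$, and Plancherel's theorem finishes the proof. □

For measurable $E\subseteq P$ and $F\subseteq Y$, put

$$\mathcal I(\Delta):=\Delta^{-1}\big|\{(p,y)\in E\times F\mid|s|\le\Delta\}\big|.$$

The next lemma says that a product set with many near incidences must also have closer ones.

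**Lemma 5.2.** *Let $k\ge l$ be an integer, $\delta=2^{-k}$ and $\Delta=k\delta$. Then*

$$\mathcal I(\Delta)\le Ck\,\mathcal I((l+1)\delta)+Ck^{l+1}\delta^{l/2}\sqrt{|E||F|},$$

*where $C$ depends only on $l$.*

*Proof.* At *level* $i\in\{0,\dots,k\}$, divide the range of $t$ into dyadic cubes $J$ of side $2^{-i}$, and that of $a$ into dyadic cubes $J'$ of side $2^{i-k}$. Let $t_J$ and $a_{J'}$ be their lower corners. For $t\in J$ and $a\in J'$ define the heights

$$h=v-a_{J'}^\top(t-t_J),\qquad h'=a_0+a^\top t_J.$$

Then $|s-(h-h')|\le l\delta$. Define also

$$u_{JJ'}(h)=\frac1{|J|}\int_J1_F\big(t,h+a_{J'}^\top(t-t_J)\big)dt,\qquad w_{JJ'}(h')=\frac1{|J'|}\int_{J'}1_E(a,h'-a^\top t_J)\,da.$$

On the part of $E\times F$ with $t\in J$ and $a\in J'$, the pair $(h,h')$ has density $\delta^lu_{JJ'}(h)w_{JJ'}(h')$.

We first show that at level $i$,

$$\sum_{J,J'}\|u_{JJ'}^\flat\|_2^2\le Ck^l2^{il}|F|,\qquad\sum_{J,J'}\|w_{JJ'}^\flat\|_2^2\le Ck^l2^{(k-i)l}|E|.\tag{5.1}$$

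Let $\hat F(t,\lambda)$ be the Fourier transform of $1_F$ in $v$. Then $\hat u_{JJ'}(\lambda)$ is the mean over $J$ of $\hat F(t,\lambda)\exp(\mathrm i\lambda a_{J'}^\top(t-t_J))$. As $J'$ varies, these exponentials are orthogonal on cubes of side $2\pi2^{-i}/(|\lambda|\delta)$. At most $(1+|\lambda|\delta)^l$ such cubes cover $J$. The Bessel and Cauchy–Schwarz inequalities give

$$\sum_{J'}|\hat u_{JJ'}(\lambda)|^2\le C\Big(1+\frac1{|\lambda|\delta}\Big)^l2^{il}\int_J|\hat F(t,\lambda)|^2dt.$$

Lemma 5.1 now yields the first bound in (5.1). The second is symmetric.

At level $k$ there is only one $J'$, so the first bound holds even for $u$ in place of $u^\flat$. The same is true of the second bound at level $0$. We therefore declare all heights irregular for $u$ at level $k$, and for $w$ at level $0$.

Consider the pairs in $E\times F$ with $|s|\le\Delta$. At every level they satisfy $|h-h'|\le2\Delta$. We divide them into two groups.

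*Pairs with both heights regular at some level.* Fix this level and $J,J'$, and let $0\le\tau\le\delta$. Regularity provides a set of $x\in[h-4\Delta,h+4\Delta]$, of measure at least $3\Delta$, on which $u(x)\ge c_1u(h)$ and $w(x+\tau)\ge c_1w(h')$. Hence

$$u(h)w(h')\le\frac C\Delta\int_{|x-h|\le4\Delta}u(x)w(x+\tau)\,dx.$$

Integrate over the regular heights with $|h-h'|\le2\Delta$, average over $\tau$, and sum over $J,J'$. This shows that the pairs in question have measure at most $C\Delta\,\mathcal I((l+1)\delta)$ at each level.

*The remaining pairs.* Let $i$ be the first level at which $h$ is irregular, and put $i'=\max\{i-1,0\}$. Then $h'$ is irregular at level $i'$.

Fix $i$, the cube of $t$ at level $i$, and the cube of $a$ at level $i'$. These determine the function $u$ at level $i$ and the function $w$ at level $i'$, and each such function occurs for at most $2^l$ choices of the cubes. The difference between the values of $h'$ at levels $i$ and $i'$ varies by at most $l\delta$. So the difference between $h$ at level $i$ and $h'$ at level $i'$ lies in a fixed interval of length $6\Delta$.

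By Young's inequality, these pairs have measure at most $6\Delta\delta^l\|u^\flat\|_2\|w^\flat\|_2$. By Cauchy–Schwarz and (5.1), the sum over the cubes is at most $C\Delta k^l\delta^{l/2}\sqrt{|E||F|}$.

Adding both groups over the $k+1$ levels proves the lemma. □

### 5.2 Factorizations through second-order cones

An *SOC factorization with $N$ terms* is an identity $\Gamma(p,y)=\sum_{j=1}^N\varphi_j(p)^\top\psi_j(y)$ in which $\varphi_j$ and $\psi_j$ take values in an SOC of any dimension. We replace it by a mixture of product sets.

**Lemma 5.3.** *Let $0<\varepsilon\le1/2$ and $\tau>0$. Suppose that $\Gamma\le C_1$ has an SOC factorization with $N\le\varepsilon^{-C_1}$ terms on a product of two finite sets, each with at most $\varepsilon^{-C_1}$ elements. Then there is a positive measure $\mu$ on pairs of subsets $(E,F)$ such that $\tilde\Gamma(p,y):=\int1_E(p)1_F(y)\,d\mu$ satisfies*

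$$\tilde\Gamma\le C\Gamma\ \text{ everywhere},\qquad\tilde\Gamma\ge c\Gamma-\varepsilon\ \text{ where }\Gamma\le\tau,$$

*and whose total mass is $\|\mu\|\le CN\tau\log^2(1/\varepsilon)$. The constants depend only on $C_1$.*

*Proof.* Consider one nonzero term $\varphi^\top\psi$. We first arrange that $\sum_p\varphi(p)=(1,0,\dots,0)$. If this sum is interior to the cone, apply a suitable cone automorphism to $\varphi$ and its inverse transpose to $\psi$. Otherwise all $\varphi(p)$ lie on one ray, and the term can be rewritten over $\mathcal K^1$. After this normalization, the first components $\alpha(p)$ and $\alpha'(y)$ of the two factors satisfy $\alpha\le1$ and $\alpha'\le C_1\varepsilon^{-C_1}$.

Write $\varphi=\alpha(1,\xi)$ and $\psi=\alpha'(1,-\zeta)$. Append one coordinate to $\xi$ and a different one to $\zeta$, so that both become unit vectors with the same inner product. The term is then $\frac12\alpha\alpha'\|\xi-\zeta\|^2$.

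Discard the part of each term where $\alpha$ or $\alpha'$ is below a sufficiently large power of $\varepsilon$. This lowers $\Gamma$ by at most $\varepsilon$. Split the rest into $O(\log^2(1/\varepsilon))$ product sets on which $\alpha$ and $\alpha'$ vary by factors of at most 2. After $\xi$ and $\zeta$ are multiplied by a common constant, the term lies on such a set between $d^2$ and $4d^2$, where $d=\|\xi(p)-\zeta(y)\|$.

Let $g$ be a standard Gaussian vector, let $\vartheta$ be uniform on $[0,1]$, and give $\rho\in(0,\sqrt\tau)$ the measure $\rho\,d\rho$. Within the product set, define $E$ and $F$ respectively by

$$\{g^\top\xi(p)/\rho+\vartheta\}\in[0,\tfrac14],\qquad\{g^\top\zeta(y)/\rho+\vartheta\}\in[\tfrac12,\tfrac34].$$

For fixed $\rho$, the probability that $(p,y)\in E\times F$ is $\Psi(d/\rho)$ for a universal function $\Psi$. This function is continuous and positive on $[1,2]$. The event requires $|g^\top(\xi-\zeta)|\ge\rho/4$, so $\Psi(x)\le\min\{1,Cx^4\}$. Thus $\int_0^{\sqrt\tau}\Psi(d/\rho)\rho\,d\rho$ is always at most $Cd^2$, and it is at least $cd^2$ if $d^2\le\tau$.

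Each product set contributes mass $\tau/2$. We let $\mu$ be the sum of all these measures. □

**Proposition 5.4.** *Let $C_0\ge1$. Suppose that a kernel $\Gamma$ on $P\times Y$ has an SOC factorization with $N$ terms, and that*

$$C_0^{-1}s^2-C_0\varepsilon\le\Gamma\le C_0(s^2+\varepsilon).\tag{5.2}$$

*Then, for small $\varepsilon$, we have $N\ge c\,\varepsilon^{-\beta_l}(\log(1/\varepsilon))^{-2l-2}$, where $c$ depends only on $l$ and $C_0$.*

*Proof.* We may assume $N\le\varepsilon^{-l}$. Round $p$ and $y$ down to a grid of mesh $\varepsilon$. This preserves (5.2) with a larger constant and makes $\Gamma$ a kernel on finitely many cells.

Choose $\delta=2^{-k}\in[\sqrt\varepsilon,2\sqrt\varepsilon)$ and put $\Delta=k\delta$. Apply Lemma 5.3 with $\tau=C\Delta^2$, so that $\Gamma\le\tau$ where $|s|\le\Delta$. Then

$$\|\mu\|\le CNk^4\delta^2,\qquad\int|E||F|\,d\mu=\iint\tilde\Gamma\le C.\tag{5.3}$$

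Near $0$, the density of $s$ on $P\times Y$ lies between two positive constants. Integrating Lemma 5.2 against $\mu$ therefore gives

$$ck^2\delta^2-C\delta^2\le Ck\delta^2+Ck^{l+1}\delta^{l/2}\int\sqrt{|E||F|}\,d\mu.$$

For large $k$, the last integral is thus at least $ck^{1-l}\delta^{2-l/2}$. It is at most $\|\mu\|$. By (5.3) and Cauchy–Schwarz, it is also at most $C\|\mu\|^{1/2}$. The two estimates yield

$$N\ge ck^{-l-3}\delta^{-l/2}\qquad\text{and}\qquad N\ge ck^{-2l-2}\delta^{2-l}.$$

These are the two branches of $\beta_l$. □

### 5.3 Optimality of the exponents

Consider the constraint

$$\big(1+q(t),\ 1-q(t),\ 2(a^\top t+a_0)\big)\in\mathcal K^3\quad(\forall t\in T).\tag{5.4}$$

Its variables are $a$, $a_0$ and the coefficients of a polynomial $q$ of degree at most two. It is equivalent to $q(t)\ge(a^\top t+a_0)^2$ on $T$, and it satisfies the GSCQ and both alternatives of Assumption A. In the examples below, $X$ is a sufficiently large box centered at $0$.

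**Theorem 5.5.** (a) *For (5.4), both $N_{\rm SOC}(\varepsilon)$ and $N_{\rm LP}(\varepsilon)$ are $\varepsilon^{-\beta_l+o(1)}$.*

(b) *For the linear constraint $q(t)\ge0$ $(\forall t\in T)$, with $\deg q\le2$, both are $\varepsilon^{-\beta_{l-1}+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 4.3.

For (a), pair (5.4) with $\frac12(1+v^2,v^2-1,-2v)\in\mathcal K^3$. For $(t,v)\in Y$, this shows that the affine function

$$v^2-2v(a^\top t+a_0)+q(t)+\varepsilon$$

of the variables is nonnegative on $S_\varepsilon$. At the feasible point with $q(t)=(a^\top t+a_0)^2$, it equals $s^2+\varepsilon$. By Proposition 2.5, an approximation of size $N$ gives an SOC factorization of this kernel with $N+1$ terms. Proposition 5.4 gives the lower bound.

For (b) with $l\ge2$, let the last coordinate of the index play the role of $v$, take $q=s^2$, and apply the same argument with $l-1$ in place of $l$. For $l=1$ the exponent is $0$, and only the upper bound is needed. □

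## 6 Chebyshev approximation and semidefinite constraints

We first return to (1.2). Let the variables be $r$ and the coefficients of a polynomial map $p:\mathbb R^l\to\mathbb R^2$ of degree at most $d$, and let $X$ again be a large box.

**Corollary 6.1.** *For this constraint with $d\ge2$,*

$$\varepsilon^{-\beta_l\frac{d-1}{d+1}+o(1)}\le N_{\rm SOC}(\varepsilon)\le N_{\rm LP}(\varepsilon)\le\varepsilon^{-\beta_l-o(1)}.$$

*In particular, $\beta_l$ is the least exponent valid for all degrees.*

*Proof.* Theorem 4.3 gives the upper bound. For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and put $\lambda=\varepsilon^{1/(d+1)}$. Let $p$ be the exponential series of $\mathrm i\lambda(a^\top t+a_0)$, truncated at degree $d$. The truncation error on $T$ is $O(\varepsilon)$, so $p$ is feasible with $r=1+C\varepsilon$.

The affine function $r+\varepsilon-\operatorname{Re}(\exp(-\mathrm i\lambda v)p(t))$ is nonnegative on $S_\varepsilon$. At these feasible points it equals $1-\cos(\lambda s)+O(\varepsilon)$. After division by $\lambda^2$, it satisfies (5.2) with $\varepsilon/\lambda^2$ in place of $\varepsilon$. Now apply Propositions 2.5 and 5.4. □

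**Corollary 6.2.** *Let $S_0$ be the feasible set in $X$ of (5.4), or that of Corollary 6.1 with $\beta_l(d-1)/(d+1)>\beta_{l-1}$. Then $S_0$ is not an affine image of any bounded set defined by finitely many SOC constraints and $C^\infty$ linear semi-infinite constraints on $[-1,1]^l$ that together satisfy the GSCQ. For $l=1$, this applies to every degree $d\ge2$.*

*Proof.* Suppose that such a set exists. By Theorem 4.3(b), it has linear $\varepsilon$-approximations of size $O(\varepsilon^{-\beta_{l-1}-\eta})$. By (1.4), these lie within distance $O(\varepsilon)$ of the set. Their images, intersected with $X$, are $O(\varepsilon)$-approximations of $S_0$. This contradicts Theorem 5.5(a) or Corollary 6.1. □

The same theorems apply to a constraint $M(x,t)\succeq0$ on $[-1,1]^l$, where $M$ is a real symmetric matrix that is affine in $x$ and $C^\infty$ in $t$. Here $S_\varepsilon$ is defined by $x\in X$ and $M+\varepsilon I\succeq0$, and we allow $l=0$.

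**Corollary 6.3.** *For such constraints of order $m\ge2$, the worst-case exponent of both $N_{\rm LP}$ and $N_{\rm SOC}$ is $\beta_{l+m-2}$. In particular, for the cone of positive semidefinite matrices of fixed order $m\ge3$, restricted to a large box, both quantities equal*

$$\varepsilon^{-\max\{(m-2)/4,\ (m-4)/2\}+o(1)}.$$

*Proof.* Put $t_i=\cos\tau_i$ and use spherical coordinates for a unit vector $w$. The slack $w^\top Mw$ becomes a nonnegative smooth family in $l+m-1$ variables. Theorem 4.2 and the proof of Proposition 2.4 give the upper bound.

For the lower bound we may assume $l+m\ge3$. Let $x$ be a symmetric matrix of order $l+m$, and let $M(x,t)$ represent the quadratic form of $x$ on the vectors $(w_1,w_1t,w_2,\dots,w_m)$. Take $x=pp^\top$ with $p=(-a_0,-a,1)$ and $a\in[0,1)^{l+m-2}$. Take $w=(1,t',v)$ with $t'\in[0,1)^{m-2}$. Then

$$w^\top(M+\varepsilon I)w=\big(v-a^\top(t,t')-a_0\big)^2+\varepsilon\|w\|^2.$$

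Propositions 2.5 and 5.4 apply with $l+m-2$ in place of $l$. □

## 7 Concluding remarks

For smooth SISOCPs on a bounded region that satisfy Assumption A, we have determined the worst-case size exponent of finite linear and SOC approximations in every index dimension. Up to factors $\varepsilon^{o(1)}$, auxiliary variables reduce the size of the grid to its square root when $l\le4$, and divide it by $1/\varepsilon$ when $l\ge4$. In the worst case, an SOC constraint costs exactly as much as one additional index variable.

These results concern formulations valid for all objectives. They do not bound the number of iterations of an exchange method, which adapts to $f$. The constants in our construction are very large, and we make no claim about practical efficiency or the bit size of the coefficients.

Two questions remain open. We do not know whether Assumption A can be removed for cones of dimension at least four. For Chebyshev approximation of a fixed degree, Corollary 6.1 also leaves a gap between the two exponents.
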